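# Kinetic Volterra Limits of Mamba: Moving Clocks, Rough Inputs, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The dense-token limit of Mamba is known to be a causal Volterra equation for one head with frozen gates, a smooth input, and a memory spanning a fixed fraction of the sequence. We remove these restrictions. For multi-head, output-gated MIMO blocks whose gates are recomputed at every depth, the limit is a *kinetic Volterra system*. For $T$ stationary mixing tokens and memory horizon $\ell\le T$, its expected error up to depth $t$, uniformly over tokens, is at most

$$C\sqrt{\log(2T/\ell)/\ell}\;\exp\Big(\chi t+C\min\{t,\sqrt{tT/\ell}\}\Big),$$

where $\chi$ is the expansion rate of the token flow in the limiting field. We prove a lower bound of the same form, simultaneously in length, horizon and depth. For smooth inputs and $\ell=T$ we obtain a moving-clock equation with error $O(1/T)$. For an attractive head with inputs in an open hemisphere, this rate holds uniformly over all depths.

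## 1. Introduction

Tokens passing through a deep transformer can be studied as particles on a sphere [6, 11]. Chang, Tsai, Wertheimer and Ye [1] identified the many-token limit of the corresponding system for Mamba [3, 13]. They consider one single-input, single-output (SISO) head with gates frozen over depth, inputs converging to a Lipschitz curve, and a memory horizon proportional to the length $T$. Their main theorem gives convergence to a causal Volterra equation with error $O(e^{Ct}/T)$. They leave open moving clocks, output gating, multi-input multi-output (MIMO) heads, and the long-time behavior of the limit.

The strongest later result we know is [2, Theorem 1]. It allows variable decay and rotation profiles and arbitrary trapezoidal gates $\lambda$, and shows that $\lambda$ disappears from the limit. It still concerns one SISO head with frozen gates and smooth inputs, and its bound is exponential in depth. The measurements in [2] show why these restrictions matter. In released models, adjacent inputs differ by order one, and heads with very short memory operate alongside heads with long memory.

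Rough inputs require a different limit, because there is no curve for the tokens to approach. The hidden state of a long-memory head nevertheless varies slowly. We therefore describe a position by the *law of the token history seen from it*, and couple these laws through a Volterra equation for the hidden states.

We prove three results. (i) Theorem 1 bounds the error of this approximation for fully dynamic blocks, arbitrary inputs and arbitrary horizons. It contains the theorem of [1] and gives the moving-clock, gated and MIMO limits. (ii) Theorem 3 shows that the bound for random inputs is optimal. In particular, the horizon needed for uniform convergence is $\ell\gg\log T$. When $\ell=T$ and $\chi=0$, the approximation lasts to depth of order $\log^2T$, against $\log T$ for an exponential bound. (iii) Theorem 4 gives the rate $O(1/T)$ at all depths in an attractive regime, and determines the long-time behavior of the limit there.

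## 2. Mamba Blocks as Particle Systems with Dynamic Gates

Tokens $u_1(t),\dots,u_T(t)$ move on $\mathcal S=\{u\in\mathbb R^d:|u|^2=d\}$, starting from inputs $\bar u_i$. The tangent projector is $P_u=I-uu^\top/d$.

A Mamba-3 head computes the following Lipschitz functions of a token: a step $\Delta>0$, a decay $a>0$, a gate $\lambda\in(0,1]$, a skew-symmetric matrix $\Omega$ with $2\times2$ diagonal blocks, and projections $\mathsf B,\mathsf C\in\mathbb R^{N\times R}$ and $\mathsf X\in\mathbb R^{P\times R}$. The SISO case is $R=1$. Put $W=\mathsf B\mathsf X^\top$ and $Z=\Delta(aI-\Omega)$. With step size $\Delta/\ell$, the head remembers on the order of $\ell$ tokens, and its scan is

$$h_i=e^{-Z_i/\ell}\big(h_{i-1}+\ell^{-1}(1-\lambda_i)\Delta_iW_{i-1}\big)+\ell^{-1}\lambda_i\Delta_iW_i,\qquad h_0=W_0=0. \tag{1}$$

Every coefficient with subscript $i$ is evaluated at the evolving token $u_i(t)$. The constant-horizon scaling of [1] corresponds to $\ell=T$.

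**Histories.** Set $u_i=0$ for $i\le0$. The history of token $i$ is

$$w_i=(u_i,u_{i-1},\dots)\in K:=(\mathcal S\cup\{0\})^{\mathbb N_0},\qquad \bar w_i:=w_i(0).$$

For $0<p<1$, the norm $\|w\|_p=\sum_{k\ge0}p^k|w^{(k)}|$ makes $K$ compact. The shift $\tau$ deletes the leading entry $w^{(0)}$.

**Particle system.** We average finitely many *long* heads, indexed by $m$, with integer horizons $1\le\ell_m\le T$. The rest of the block is placed in a readout $F$:

$$\begin{aligned}h_i^m&=e^{-Z^m(t,w_i)/\ell_m}h_{i-1}^m+\ell_m^{-1}b^m(t,w_i)+\ell_m^{-2}r^m(t,w_i),\\ \dot u_i&=F(t,w_i,h_i).\end{aligned} \tag{2}$$

Here $h_i=(h_i^m)_m$ vanishes for $i\le0$, each $h^m$ lies in a Euclidean space, and $|h|=\max_m|h^m|$. We assume throughout that, for some $L,a_0>0$ and $q\in(0,1)$:

- On $|h|\le h_*:=2L/(1-e^{-a_0})$, the maps $Z^m,b^m,r^m,F$ are Borel in $t$, bounded by $L$, and $L$-Lipschitz for the norm $\|w\|_{q^2}+|h|$.
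- The matrices $Z^m$ satisfy $\langle Z^mv,v\rangle\ge a_0|v|^2$. They need not commute.
- $F$ is tangent to $\mathcal S$ at $w^{(0)}$, and vanishes if $w^{(0)}=0$.

Appendix A verifies these conditions for Mamba-2 and Mamba-3 blocks. Output gates, skip terms, feed-forward terms, short convolutions and additional heads of fixed horizon are all allowed. From now on we write

$$\|w\|=\|w\|_q,\qquad \ell=\min_m\ell_m,\qquad \rho=T/\ell,\qquad \rho_m=T/\ell_m,\qquad x_i=i/T,\qquad I_i=(x_{i-1},x_i].$$

## 3. Main Result: A Kinetic Volterra Limit

The continuum datum is a measurable family $(\mu_x)_{x\in[0,1]}$ of probability measures on $K$. Let $\mathbf F(t,w,h)=(F(t,\tau^kw,h))_{k\ge0}$. The *kinetic Volterra system* for a field $h$ and flows $\Phi_t^x:K\to K$ is

$$\boxed{\begin{aligned}\partial_t\Phi_t^xw&=\mathbf F\big(t,\Phi_t^xw,h(x,t)\big),\qquad \Phi_0^xw=w,\\ h^m(x,t)&=\rho_m\int_0^x\Psi_t^m(x,\xi)\,\bar b^m(\xi,t)\,d\xi.\end{aligned}} \tag{3}$$

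Here $\bar b^m(x,t)=\int b^m(t,\Phi_t^xw)\,\mu_x(dw)$, and $\bar Z^m$ is defined likewise. The memory kernel solves $\partial_x\Psi_t^m=-\rho_m\bar Z^m\Psi_t^m$ with $\Psi_t^m(\xi,\xi)=I$.

The prediction $U_i(t)$ for token $i$ is the leading entry of $\Phi_t^{x_i}\bar w_i$. Inputs may be random, and we measure the error by

$$\mathcal E(t)=\mathbb E\sup_{s\le t}\max_{i\le T}|u_i(s)-U_i(s)|.$$

**Input parameters.** The *discrepancy* between the input and the datum is

$$D=\sup_{J,f}\frac1\ell\bigg|\sum_{i\in J}\Big(\mathbb Ef(x_i,\bar w_i)-T\int_{I_i}\!\int f(x,w)\,\mu_x(dw)\,dx\Big)\bigg|.$$

The supremum is over intervals $J$ of at most $\ell$ indices and real functions $f$ that are $1$-Lipschitz for $\rho|x-x'|+\|w-w'\|$. Let $\mathcal F_i$ be generated by $\bar u_1,\dots,\bar u_i$, and let $\mathcal W$ be the $1$-Wasserstein distance on $K$. The *fluctuation parameter* is

$$\sigma=\max_i\ \operatorname{ess\,sup}\sum_{j=i}^T\mathcal W\big(\operatorname{Law}(\bar w_j\mid\mathcal F_i),\operatorname{Law}(\bar w_j)\big).$$

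It vanishes for deterministic inputs.

**Expansion rate.** Let $\Phi_{s,t}^x$ be the flow from depth $s$ to depth $t$ in the limiting field $h(x,\cdot)$. Fix $M\ge1$ and $\chi\ge0$ such that

$$\operatorname{Lip}\Phi_{s,t}^x\le Me^{\chi(t-s)}\qquad(x\in[0,1],\ 0\le s\le t). \tag{4}$$

This is no restriction, since $M=1$ and $\chi=L/(1-q)$ always work. One can take $\chi=0$ if the readout, for fixed $h$, is an infinitesimal rotation of the current token. The same holds for centered inputs, meaning $F(t,w,0)=0$ and $\int b^m\,d\mu_x=0$, because then $h\equiv0$.

**Theorem 1 (Kinetic Volterra limit).** *For every datum $(\mu_x)$, system (3) has a unique global solution with $|h|\le h_*$. Set*

$$\eta=D+\frac1\ell+\sigma\sqrt{\frac{\log(2\rho)}{\ell}},\qquad \Theta(t)=\min\{t,\sqrt{\rho t}\}.$$

*For every input distribution and every $t\ge0$,*

$$\mathcal E(t)\le Ct\,\eta\,e^{\chi t+C\Theta(t)},\qquad \mathbb E\max_i|h_i(t)-h(x_i,t)|\le C\eta\,e^{\chi t+C\Theta(t)}. \tag{5}$$

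*The constant $C$ depends only on $L,a_0,q,M,d$ and the total dimension of the long heads.*

The proof is in Appendix B. Only the expansion in the prescribed field contributes to $\chi$. Causality confines the effect of feedback through the scan to the factor $e^{C\Theta(t)}$.

**Corollary 2 (Smooth, arbitrary and random inputs).**

*(a) Suppose all heads have the form (1) with $\ell_m=T$, and $F$ depends on the history only through the current token. Let the inputs be deterministic, let $u_0:[0,1]\to\mathcal S$ be Lipschitz, and put $E_0=\max_i|\bar u_i-u_0(x_i)|$. Then*

$$\max_i|u_i(t)-u(x_i,t)|\le C(E_0+1/T)\,e^{\chi t+C\sqrt t},$$

*where $u(\cdot,0)=u_0$ and*

$$\partial_tu=F(t,u,h),\qquad h^m(x,t)=\int_0^xe^{-\int_\xi^xZ^m(u(y,t))\,dy}\,(\Delta^mW^m)(u(\xi,t))\,d\xi. \tag{6}$$

*(b) Fix a block and take $\ell_m=T$. Every sequence of deterministic inputs with $T\to\infty$ has a subsequence and a datum $(\mu_x)$ along which $\mathcal E(t)\to0$ for every $t$.*

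*(c) Let the input be $T$ consecutive terms of a stationary sequence with summable $\varphi$-mixing coefficients, and let $\mu_x$ be the law of the full past of that sequence. For all horizons,*

$$\mathcal E(t)\le C\sqrt{\log(2\rho)/\ell}\;e^{\chi t+C\Theta(t)}. \tag{7}$$

*Here $C$ also depends on $\operatorname{Lip}u_0$ in (a) and on the mixing coefficients in (c).*

Part (c) includes i.i.d. tokens and functions of stationary, irreducible, aperiodic finite Markov chains. If the ratios $\ell_m/\ell$ are fixed, then in the variable $\rho x$ its continuum system is the restriction of a single system on the half-line, independent of $T$.

**Remark (moving clock).** Consider one head with constant $a,\Omega$ and a smooth, depth-independent map $\Delta$. Define $s(x,t)=\int_0^x\Delta(u(\xi,t))\,d\xi$ and $\hat u(s(x,t),t)=u(x,t)$. By the chain rule, (6) becomes, almost everywhere,

$$\partial_t\hat u+v\,\partial_s\hat u=F(t,\hat u,\hat h),\qquad \hat h(s,t)=\int_0^se^{-(s-s')(aI-\Omega)}W(\hat u(s',t))\,ds',$$

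with $v=\int_0^s\langle\nabla\log\Delta(\hat u),F(t,\hat u,\hat h)\rangle\,ds'$. Dynamic gates thus add a nonlocal transport term and a moving endpoint to the equation of [1].

**Remark (the trapezoidal gate).** Take i.i.d. inputs and a readout as in (a). The entries of a limiting history stay independent, so

$$\bar b=\mathbb E[\lambda\Delta W]+\mathbb E[(1-\lambda)\Delta]\,\mathbb EW=\mathbb E[\Delta W]-\operatorname{Cov}\big((1-\lambda)\Delta,W\big),$$

where expectations refer to the limiting token at $(x,t)$. Hence $\lambda$ can survive in the limit for rough inputs, although it disappears for smooth ones [2].

**Optimality.** Write tokens on the circle as $u_i=\sqrt2(\cos\phi_i,\sin\phi_i)$. For $\chi\ge0$, consider

$$h_i=e^{-1/\ell}h_{i-1}+\ell^{-1}\sin\phi_i,\qquad \dot\phi_i=h_i+\chi\psi(\phi_i),\qquad \psi(\phi)=\tfrac1{12}\arcsin(\sin12\phi). \tag{8}$$

This is one output-gated Mamba-2 head plus a tokenwise drift.

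**Theorem 3 (Matching lower bound).** *In (8), let the initial angles be independent and uniform on $\{\pm\pi/6\}$, with datum as in Corollary 2(c). Then (4) holds with rate $\chi$ and $M=\pi/2$. There is $c=c(\chi)>0$ such that, for all $2\le\ell\le T$ and $t\ge1$,*

$$\mathcal E(t)\ge c\min\Big\{1,\ \sqrt{\log(2\rho)/\ell}\;e^{\chi t+c\Theta(t)}\Big\}.$$

The proof is in Appendix C. Together with (7), this gives the following ranges of validity for mixing inputs as $T\to\infty$.

| Regime | $\mathcal E(t)\to0$ when | Convergence fails for (8) when |
|---|---|---|
| fixed $t\ge1$ | $\ell/\log T\to\infty$ | $\ell=O(\log T)$ |
| $\ell=T$, $\chi>0$ | $t\le(1-\epsilon)\log T/(2\chi)$ | $t\ge\log T/(2\chi)$ |
| $\ell=T$, $\chi=0$ | $t\le c\log^2T$ | $t\ge C\log^2T$ |

A bound valid at all depths therefore needs further structure. Attraction is sufficient.

**Theorem 4 (Convergence at all depths).** *In Corollary 2(a), take one SISO head with depth-independent weights and dynamic gates, and suppose*

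$$\Omega=0,\qquad W(u)=\mathsf B(u)u^\top,\qquad F(u,h)=P_uh^\top\mathsf C(u).$$

*Let $u_0$ and the inputs take values in a cap $\mathcal U=\{u\in\mathcal S:\langle u,\nu\rangle\ge c_0\}$, where $c_0>0$. Assume $\langle\mathsf C(u),\mathsf B(v)\rangle>0$ for $u,v\in\mathcal U$. Then*

$$\sup_{t\ge0}\max_i|u_i(t)-u(x_i,t)|\le C\Big(E_0+\frac1T\Big),\qquad \sup_x|u(x,t)-u_0(0)|\le\frac C{1+t},$$

*where $C$ depends only on the head, the cap and $\operatorname{Lip}u_0$.*

The proof is in Appendix D. The identity value map is available in the model of [1], since $\operatorname{SiLU}(z)-\operatorname{SiLU}(-z)=z$. With constant gates, the second estimate therefore applies to their Volterra equation.

## 4. Discussion

The bounds separate three sources of error. Averaging the input costs $\eta$, instability of tokens in the limiting field costs $e^{\chi t}$, and causal feedback costs $e^{C\Theta(t)}$. Theorem 3 shows that all three can occur together. It also explains why heads of fixed horizon are kept exactly inside $F$: in general they cannot be averaged.

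We work in the continuous-depth spherical model of [1]. The lower bound is a worst-case statement, and particular blocks can behave better. Long-time behavior outside the attractive regime remains open. We also assume two-sided bounds on the rescaled decay and bounded rescaled steps and rotations, so we do not cover the most irregular frozen coefficients admitted in [2].

Besides [1, 2], the closest work is that of Duerinckx, Geshkovski and Rossi [4]. They derive a kinetic limit for causal attention on the circle, with pairwise weights and a horizon proportional to the length. For independent tokens their weak error is at best $T^{-1/2}e^{Ct}$. They also solve a linearized correlation equation by Bessel functions, and series of the same type underlie our factor $e^{C\sqrt{\rho t}}$. Position-indexed laws are familiar from non-exchangeable mean-field theory [10]. Separating a particle's own expansion from the interaction, in order to go beyond logarithmic times, appears for neural network training in [7]. Nguyen et al. [14] prove attraction to the first token for Mamba at fixed length, whereas the constants in Theorem 4 are independent of the length.

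Several tools in the proofs are classical. We compare with particles driven by the limiting field [15], average in the spirit of [12], and use Gordin's martingale decomposition [8]. The lower bound applies Erdős's chain argument for the Littlewood–Offord problem [5] to a nonlinear flow. The hemisphere condition is standard in clustering results [6], as are central projection and convex-hull invariance in consensus theory.

## References

[1] M.-C. Chang, T. Y. Tsai, D. Wertheimer, and F. X.-F. Ye. Causal Volterra dynamics of Mamba. 2026.

[2] M.-C. Chang, T. Y. Tsai, D. Wertheimer, F. X.-F. Ye, and A. Yu. Rethinking Mamba-3 integration rules. arXiv:2611.39862, 2026.

[3] T. Dao and A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. *ICML*, 2024.

[4] M. Duerinckx, B. Geshkovski, and S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

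[5] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

[6] B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62:427–479, 2025.

[7] M. Glasgow, D. Wu, and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.

[8] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10:1174–1176, 1969.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[10] P.-E. Jabin, D. Poyato, and J. Soler. Mean-field limit of non-exchangeable systems. arXiv:2112.15406.

[11] N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.

[12] R. Z. Khasminskii. On stochastic processes defined by differential equations with a small parameter. *Theory Probab. Appl.*, 11:211–228, 1966.

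[13] A. Lahoti, K. Y. Li, B. Chen, C. Wang, A. Bick, J. Z. Kolter, T. Dao, and A. Gu. Mamba-3: Improved sequence modeling using state space principles. *ICLR*, 2026.

[14] T. T. Nguyen, M.-K. Nguyen-Nhat, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo. First-token attraction in Mamba dynamics. arXiv:2611.08303, 2026.

[15] A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Mathematics* 1464, 165–251, 1991.

**Appendix organization.** Appendix A puts Mamba blocks in the form (2). Appendix B proves Theorem 1 and Corollary 2, and recovers the theorem of [1]. Appendices C and D prove Theorems 3 and 4. Positive constants $c,C$ may change from line to line.

## Appendix A. Derivation of the Particle System from the Block

The padding symbol $0$ is at distance $\sqrt d$ from $\mathcal S$. Assigning it bounded coefficient values therefore preserves Lipschitz continuity. We give it decay $Z=a_0I$, zero input and zero velocity.

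**Step 1: Long heads.** Recurrence (1) has the form (2) with

$$b=\Delta_i\big(\lambda_iW_i+(1-\lambda_i)W_{i-1}\big),\qquad r=-\Big(\int_0^1Z_ie^{-sZ_i/\ell}\,ds\Big)(1-\lambda_i)\Delta_iW_{i-1}.$$

These are bounded Lipschitz functions of two tokens, uniformly in $\ell$. Since $\Omega$ is skew-symmetric, $\langle Zv,v\rangle=\Delta a|v|^2$, and $\Delta a$ has a positive minimum. A short convolution only enlarges the finite window on which the coefficients depend. Weights may vary measurably with depth, provided these bounds hold uniformly.

**Step 2: Heads of fixed horizon.** The state of such a head is $k(w_i)$, where $k$ is the bounded solution of $k(w)=A(w)k(\tau w)+\beta(w)$. Here $\|A\|\le\alpha$ for some $\alpha\in(0,1)$, and $A,\beta$ are Lipschitz functions of $w^{(0)},\dots,w^{(n)}$ for a fixed $n$. Hence

$$|k(w)-k(w')|\le\alpha|k(\tau w)-k(\tau w')|+C\sum_{j\le n}|w^{(j)}-w'^{(j)}|.$$

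Iteration gives $|k(w)-k(w')|\le C\|w-w'\|_\alpha$. We choose $q$ with $q^2\ge\alpha$ for all such heads.

**Step 3: Readout.** The block output is a locally Lipschitz function of the head states and a finite window of tokens. This covers the products $h^\top\mathsf C$, output gates, skip terms, output projections and feed-forward terms. Applying $P_{u_i}$ gives an admissible $F$.

In (8), take $\mathsf B=\mathsf C=\Delta=a=\lambda=1$ and value $\sin\phi$, which is linear in $u$. The output is multiplied by the rotated token $u^\perp$. This linear gate is a difference of two SiLU gates.

## Appendix B. Proof of Theorem 1

**Step 1: Bounds and well-posedness.** Dissipativity gives $\|e^{-sZ^m}\|\le e^{-a_0s}$ for $s\ge0$. Also, $1-e^{-a_0s}\ge s(1-e^{-a_0})$ for $0\le s\le1$. Summing the scan yields

$$|h_i|\le h_*,\qquad |h_i-h_{i-1}|\le C/\ell.$$

Thus (2) is a globally well-posed ODE on a product of spheres.

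Since $\sum_kq^k\|\tau^kw\|_{q^2}\le\|w\|/(1-q)$, the field $\mathbf F$ is $L_1$-Lipschitz for $\|w\|+|h|$, where $L_1=L/(1-q)$. Prescribe a field $h$ bounded by $h_*$. A history with finitely many nonzero entries then evolves by a finite-dimensional ODE. Such histories are dense in $K$, so Grönwall's inequality extends their flow uniquely to $K$. It also gives (4) with $(M,\chi)=(1,L_1)$.

Consider fields bounded by $h_*$, continuous in $x$ and Borel in $t$. Given such an $h$, form $\bar b^m,\bar Z^m$ from its flows, and let $\mathcal Th$ solve

$$\partial_x(\mathcal Th)^m=\rho_m\big(\bar b^m-\bar Z^m(\mathcal Th)^m\big),\qquad \mathcal Th(0,t)=0.$$

Dissipativity gives $|\mathcal Th|\le L/a_0\le h_*$. Combined with Grönwall's inequality for the flows, it also gives

$$\sup_x|\mathcal Th-\mathcal Th'|(x,t)\le Ce^{L_1t}\int_0^t\sup_x|h-h'|(x,s)\,ds.$$

On each bounded depth interval, an iterate of $\mathcal T$ is therefore a contraction. Its fixed point is the unique solution of (3), and satisfies $|\partial_xh^m|\le C\rho_m$.

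**Step 2: Stability in the limiting field.** Suppose a path in $K$ solves $\dot v=\mathbf F(t,v,h(x,t))+g(t)$ with $g$ bounded. Then

$$\|v(t)-\Phi_t^xv(0)\|\le M\int_0^te^{\chi(t-s)}\|g(s)\|\,ds. \tag{9}$$

Indeed, $\|v(s+\epsilon)-\Phi_{s,s+\epsilon}^xv(s)\|\le\int_s^{s+\epsilon}\|g\|+O(\epsilon^2)$. Apply $\Phi_{s+\epsilon,t}^x$, use (4), and telescope over partitions whose mesh tends to zero.

Put $G(t)=(1+t)e^{\chi t}$. Applying (9) to $v=\Phi_t^{x'}w'$ and using (4) gives

$$\|\Phi_t^xw-\Phi_t^{x'}w'\|\le CG(t)\big(\rho|x-x'|+\|w-w'\|\big). \tag{10}$$

Define the errors

$$e_i(t)=\|w_i(t)-\Phi_t^{x_i}\bar w_i\|,\qquad \varepsilon_i(t)=h_i(t)-h(x_i,t).$$

Entry $k$ of $w_i$ is driven by $h_{i-k}$, which is within $|\varepsilon_i|+Ck/\ell$ of $h(x_i,t)$. Since $\sum kq^k<\infty$, (9) gives

$$e_i(t)\le C\int_0^te^{\chi(t-s)}\big(|\varepsilon_i(s)|+1/\ell\big)\,ds. \tag{11}$$

**Step 3: The averaging residual.** Fix $t$ and define

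$$f^m(x,w)=b^m(t,\Phi_t^xw)-Z^m(t,\Phi_t^xw)\,h^m(x,t).$$

This function is deterministic, and is $CG(t)$-Lipschitz for the metric in (10). Set

$$\zeta_i^m=f^m(x_i,\bar w_i)-T\int_{I_i}\!\int f^m\,d\mu_x\,dx,\qquad \mathcal R(t)=\max_{m,J}\frac1\ell\Big|\sum_{i\in J}\zeta_i^m\Big|,$$

where $J$ ranges over intervals of at most $\ell$ indices. We claim that

$$\mathbb E\mathcal R(t)\le CG(t)\,\eta. \tag{12}$$

The means $\mathbb E\zeta_i^m$ contribute at most $CG(t)D$, by the definition of $D$. Let $Y_i$ be one coordinate of $\zeta_i^m-\mathbb E\zeta_i^m$, and put $V_i=\sum_{j>i}\mathbb E[Y_j\mid\mathcal F_i]$, so that $V_0=0$. The definition of $\sigma$ gives $|Y_i|+|V_i|\le CG(t)\sigma$. Thus $N_i=Y_i+V_i-V_{i-1}$ are martingale differences bounded by $\gamma=CG(t)\sigma$. On any interval, the sums of $Y_i$ and $N_i$ differ by at most $C\gamma$.

If $\gamma=0$ there is nothing more to prove. Otherwise, the maximal Azuma–Hoeffding inequality [9] states that, for $n$ consecutive such differences,

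$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i=j+1}^{j+k}N_i\Big|\ge y\Big)\le2e^{-y^2/(2n\gamma^2)}.$$

Every $J$ lies in one of at most $2\rho$ windows $(n\ell,(n+2)\ell]\cap[1,T]$, and its sum is a difference of two partial sums in that window. A union bound and integration in $y$ give

$$\mathbb E\max_J\Big|\sum_{i\in J}Y_i\Big|\le C\gamma\sqrt{\ell\log(2\rho)}.$$

Summing over coordinates proves (12).

**Step 4: Error in the scan.** Fix $m$, and write $A_i=e^{-Z^m(t,w_i)/\ell_m}$ and $H_i=h^m(x_i,t)$. We have

$$\begin{aligned}H_i-H_{i-1}&=\ell_m^{-1}\,T\int_{I_i}\!\int f^m\,d\mu_x\,dx,\\ (A_i-I)H_{i-1}&=-\ell_m^{-1}Z^m(t,w_i)H_i+O(\ell_m^{-2}),\\ b^m(t,w_i)-Z^m(t,w_i)H_i&=f^m(x_i,\bar w_i)+O(e_i).\end{aligned}$$

Subtracting $H_i$ from (2) therefore gives

$$\varepsilon_i^m=A_i\varepsilon_{i-1}^m+\ell_m^{-1}\big(\zeta_i^m+O(e_i+1/\ell)\big),\qquad \varepsilon_0^m=0.$$

Unroll this recursion using $\Pi_j=A_i\cdots A_{j+1}$. These products satisfy

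$$\|\Pi_j\|\le e^{-a_0(i-j)/\ell_m},\qquad \|\Pi_{j+1}-\Pi_j\|\le L\|\Pi_{j+1}\|/\ell_m.$$

Divide $\{1,\dots,i\}$ into blocks of length $\ell$, numbered $n=0,1,\dots$ from the right, with the last possibly shorter. Summation by parts bounds the sum of $\Pi_j\zeta_j^m$ over block $n$ by $(1+L)e^{-a_0n\ell/\ell_m}\ell\mathcal R$. Since $\ell\le\ell_m$,

$$\frac{\ell}{\ell_m}\sum_{n\ge0}e^{-a_0n\ell/\ell_m}\le\frac1{1-e^{-a_0}}.$$

The residuals therefore contribute at most $C\mathcal R$ to $|\varepsilon_i^m|$.

The remaining terms carry weights $\ell_m^{-1}\|\Pi_j\|$. Each weight is at most $1/\ell$, and their sum is at most $C$. The term $j=i$ is $O(1/\ell)$ because $K$ is bounded. Hence

$$|\varepsilon_i|\le C(\mathcal R+1/\ell)+C\min\Big\{\max_{j<i}e_j,\ \frac1\ell\sum_{j<i}e_j\Big\}. \tag{13}$$

**Step 5: A causal Grönwall estimate.** Put $\tilde e_i=e^{-\chi t}e_i$ and $Q(t)=C\int_0^te^{-\chi s}(\mathcal R(s)+1/\ell)\,ds$. By (11) and (13),

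$$\tilde e_i(t)\le Q(t)+C\int_0^t\min\Big\{\max_{j<i}\tilde e_j,\ \frac1\ell\sum_{j<i}\tilde e_j\Big\}\,ds.$$

The function $Q$ is nondecreasing. The first term in the minimum gives $\tilde e_i(t)\le Q(t)e^{Ct}$. When we iterate the second, the $n$-th term runs over strictly decreasing chains of $n$ indices below $i$. Thus

$$\tilde e_i(t)\le Q(t)\sum_{n\ge0}\binom{i-1}{n}\frac{(Ct/\ell)^n}{n!}\le Q(t)\sum_{n\ge0}\frac{(C\rho t)^n}{(n!)^2}\le Q(t)e^{2\sqrt{C\rho t}}.$$

It follows that $\sup_{s\le t}\max_ie_i(s)\le Q(t)e^{\chi t+C\Theta(t)}$. By (12), $\mathbb EQ(t)\le Ct(1+t)\eta$. Finally, $\log(1+t)\le\min\{t,\sqrt t\}\le\Theta(t)$. This proves the first bound in (5), and (13) then gives the second. ∎

**Proof of Corollary 2.** The definition of $D$ implies

$$D\le\frac1\ell+\max_J\frac1\ell\sum_{i\in J}\sup_{x\in I_i}\mathcal W(\operatorname{Law}\bar w_i,\mu_x). \tag{14}$$

(a) Let $\mu_x$ be the point mass at the constant history $(u_0(x),u_0(x),\dots)$. The $i$-th distance in (14) is at most $C(E_0+1/T+q^i)$, so $\eta\le C(E_0+1/T)$. The flow acts entrywise and preserves constant histories. On them $b=\Delta W$, and the matrices $Z(u)$ of one head commute. Thus (3) reduces to (6). Applying (4) to constant histories gives $|U_i(t)-u(x_i,t)|\le Me^{\chi t}E_0$, and (5) concludes.

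(b) By compactness, $T^{-1}\sum_i\delta_{(x_i,\bar w_i)}$ converges weakly along a subsequence. The first marginal of the limit is Lebesgue measure, so the limit disintegrates as $dx\,\mu_x(dw)$. Constants cancel in the definition of $D$, so we may require $f$ to vanish at a fixed point. The test functions then form a compact set by Arzelà–Ascoli. If $D$ did not tend to zero, we could extract almost maximizing functions converging uniformly and intervals whose rescaled endpoints converge. Since the first marginal has no atoms, this contradicts weak convergence. Hence $\eta\to0$.

(c) By definition, $\varphi(n)$ bounds the change in probability of any event determined by tokens $i+n,i+n+1,\dots$ upon conditioning on the tokens up to $i$. Couple the latest $\lfloor n/2\rfloor$ entries of $\bar w_{i+n}$ maximally under its conditional and unconditional laws. For $n\ge1$, this bounds the corresponding term of $\sigma$ by $C(q^{n/2}+\varphi(\lceil n/2\rceil))$. Hence $\sigma\le C$. Only the padding distinguishes $\operatorname{Law}\bar w_i$ from $\mu_x$, so the $i$-th distance in (14) is at most $Cq^i$. Thus $D\le C/\ell$, and (7) follows. ∎

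**Remark (recovering the frozen clock).** The proof of Theorem 1 is unchanged if tokens carry labels that lie in a compact set and have zero velocity. In [1], the mesh widths are $\delta_i=\Delta(\bar u_i)/\sum_k\Delta(\bar u_k)$. Hence $c_i=T\delta_i$ lies in a fixed compact subset of $(0,\infty)$. Attach the label $(c_i,s_i)$, where $s_i=\sum_{k\le i}\delta_k$, and take $\ell=T$, $Z=c(aI-\Omega)$, $b=cW$ and $r=0$. With the SISO readout, this is their particle system.

Let $s(x)$ interpolate $s(x_i)=s_i$ linearly. For $x\in I_i$, let $\mu_x$ be the point mass at $\bar w_i$ with its leading entry replaced by $(u_0(s(x)),c_i,s(x))$. Then $D\le C(\max_i|\bar u_i-u_0(s_i)|+1/T)$, and the substitution $s=s(x)$ turns (3) into their Volterra equation.

Their abstract Lipschitz kernels $\kappa$ are covered by taking states in $C([0,1]\times\mathcal S;\mathbb R^d)$, with

$$Z=ca,\qquad b=c\,\kappa(\cdot,s;\cdot,u)\,S_o\operatorname{SiLU}(S_xu),\qquad F=P_uh(s,u),$$

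where $S_o,S_x$ are their output and input projections. All states and Picard iterates have uniformly bounded Lipschitz norm, and $F$ is Lipschitz on that set. The inputs are deterministic, so Step 3 only requires testing against unit linear functionals. The other steps do not use finite dimensionality of the state.

## Appendix C. The Matching Lower Bound

The function $\psi$ is $1$-Lipschitz, and $\psi(\phi+v)=v$ for $\phi\in\{0,\pm\pi/6\}$ and $|v|\le\pi/24$. Since $\mathbb E\sin\phi_i(0)=0$, the solution of (3) has $h\equiv0$ and $U_i(t)=\bar u_i$. Comparing arc and chord lengths gives (4) with $M=\pi/2$.

Lift the angles to $\mathbb R$ and put $v_i(s)=\phi_i(s)-\phi_i(0)$. Fix $t\ge1$ and $0<\epsilon\le\pi/24$, and write $\Theta=\Theta(t)$. Call a configuration of initial signs *quiet up to $i$* if $|v_j(s)|\le\epsilon$ for all $j\le i$ and $s\le t$. By causality, this depends only on the first $i$ signs. By continuity in $s$,

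$$\mathcal E(t)\ge\epsilon\,\mathbb P(\text{not quiet up to }T). \tag{15}$$

**Step 1: Comparing quiet configurations.** Take two configurations quiet up to $i$ whose initial difference $g=\phi'(0)-\phi(0)$ is entrywise nonnegative. Let $\mathsf K_{jk}=\ell^{-1}e^{-(j-k)/\ell}\mathbf 1_{k\le j}$. On the first $i$ indices, $z=v'-v$ solves

$$\dot z=\chi z+\mathsf K\mathsf D(s)(g+z),\qquad z(0)=0.$$

Here $\mathsf D(s)$ is diagonal. Its entries are averages of $\cos$ over subintervals of $[-\pi/4,\pi/4]$, so they are at least $1/2$. All coefficients are nonnegative, hence $z\ge0$ and

$$z(t)\ge\frac12\int_0^te^{\chi s}\,\mathsf Ke^{s\mathsf K/2}g\,ds.$$

With $r=(i-j)/\ell\ge0$, counting chains gives

$$(\mathsf K^{n+1})_{ij}=\ell^{-n-1}e^{-r}\binom{i-j+n}{n}\ge\frac{e^{-r}r^n}{\ell\,n!}.$$

Since $(n!)^2\le(2n)!$, it follows that

$$(\mathsf Ke^{s\mathsf K/2})_{ij}\ge\frac{e^{-r}}{\ell}\sum_{n\ge0}\frac{(sr/2)^n}{(n!)^2}\ge\frac1{2\ell}\,e^{-r+\sqrt{sr/2}}. \tag{16}$$

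**Step 2: Amplification along a segment.** Set $k=\max\{1,\lfloor\min(\rho,t/48)\rfloor\}$. Then $k\le\min\{\rho,\Theta\}$ and $tk\ge\Theta^2/96$. Either $k=1$ or $k\le t/48$, so

$$-k+\sqrt{tk/12}\ge\tfrac12\sqrt{tk/12}-1\ge c_1\Theta-1$$

for an absolute constant $c_1>0$.

The sequence contains $B=\lfloor\rho/k\rfloor\ge1$ consecutive segments of length $k\ell$. In one segment, let $i$ be the last index and $J$ the set of the first $n=\lceil\ell/2\rceil$ indices. Since $\ell\ge2$, every $j\in J$ satisfies $k/3\le(i-j)/\ell\le k$.

Use (16) for $s\in[t-\frac12,t]$, where $s\ge t/2$. If two ordered configurations are quiet up to $i$ and differ in $p$ signs of $J$, we obtain

$$v_i'(t)-v_i(t)\ge p\alpha,\qquad \alpha:=\frac c\ell\,e^{\chi t+c_1\Theta}.$$

Quietness therefore forces $p\le2\epsilon/\alpha$.

**Step 3: Counting quiet configurations.** Erdős [5] proved that a family of subsets of an $n$-set with no chain of $m+1$ distinct members has size at most the sum of the $m$ largest binomial coefficients $\binom nj$.

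Fix all signs outside $J$, and identify a configuration with its set of positive signs in $J$. By Step 2, the theorem applies to the configurations quiet up to $i$, with $m=\lfloor2\epsilon/\alpha\rfloor+1$. Their conditional probability is at most $1-\pi_m$, defined as the mass of the $m$ most likely values of $\operatorname{Bin}(n,1/2)$. Conditioning successively on the earlier segments gives

$$\mathbb P(\text{quiet up to }T)\le(1-\pi_m)^B.$$

We have $\pi_1\ge1/2$. For large $n$ and $m\le n/4$, we also have $\pi_m\ge ce^{-Cm^2/n}$. Indeed, by Stirling's formula the value $n/2+j$ has mass at least $cn^{-1/2}e^{-Cj^2/n}$, and we sum over $m/2<j\le m/2+\sqrt n$.

For a small absolute constant $c_2>0$, choose

$$y=c_2\min\{n,\sqrt{n\log(2B)}\},\qquad \epsilon=\min\{\pi/24,\alpha y/2\}.$$

If $y<1$, then $m=1$. Otherwise $n\ge1/c_2$ and $m\le2y\le n/4$. In both cases $\pi_m\ge c/B$, provided $c_2$ is small enough. By (15), $\mathcal E(t)\ge c\epsilon$.

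It remains to bound $\epsilon$ from below. We have $\alpha n\ge c$. Also $2\rho\le4Bk$ and $k\le\Theta$, so $\log(2\rho)\le Ce^{c_1\Theta}\log(2B)$. Therefore

$$\alpha\sqrt{n\log(2B)}\ge c\sqrt{\log(2\rho)/\ell}\;e^{\chi t+c_1\Theta/2}.$$

This proves Theorem 3. ∎

**Remark (smooth inputs).** The depth factor in Corollary 2(a) is attained as well. In (8), take $\ell=T$, a limiting profile of angle zero, and inputs $\phi_i(0)=1/T$. While all angles lie in $[0,\pi/24]$, we have $\dot\phi\ge\chi\phi+\mathsf K\phi/2$. Since $(\mathsf K^n\mathbf 1)_T\ge e^{-1}/n!$, it follows that $\phi_T(t)\ge cT^{-1}e^{\chi t+\sqrt{t/2}}$ until the error reaches order one.

## Appendix D. Convergence at All Depths

**Step 1: Reduction to a consensus system.** Use the central projection $y=u/\langle u,\nu\rangle$. It maps $\mathcal U$ bi-Lipschitzly onto a closed ball in an affine hyperplane. It sends the velocity $P_uv$ to $\frac{\langle v,\nu\rangle}{\langle u,\nu\rangle}(y(v)-y(u))$.

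Let $y_i$ and $Y$ be the images of $u_i$ and $u$. Unrolling (1) and using $P_uu=0$ gives

$$\dot y_i=\frac1T\sum_{j<i}k_{ij}(y_j-y_i),\qquad \partial_tY(x)=\int_0^xk(x,\xi)\big(Y(\xi)-Y(x)\big)\,d\xi. \tag{17}$$

With $\gamma(u,v)=\langle\mathsf C(u),\mathsf B(v)\rangle\langle v,\nu\rangle/\langle u,\nu\rangle$ and the scalar $Z=\Delta a$, the weights are

$$\begin{aligned}k_{ij}&=\gamma(u_i,u_j)\big[\lambda_j\Delta_j+(1-\lambda_{j+1})\Delta_{j+1}\big]\,e^{-\frac1T\sum_{n=j+1}^iZ_n},\\ k(x,\xi)&=\gamma(u(x),u(\xi))\,\Delta(u(\xi))\,e^{-\int_\xi^xZ(u)}.\end{aligned}$$

They lie in $[c,C]$ as long as the tokens stay in a slightly larger cap. By (17), the maximum of any linear functional over an initial segment of tokens is then nonincreasing. Thus the convex hull of every initial segment shrinks, in both systems. In particular, no token leaves $\mathcal U$.

The point $Y_*=Y(0,t)$ is constant. Let $\Lambda=\operatorname{Lip}Y(\cdot,0)$, fix $x_0\in(0,1)$ and a unit vector $n$, and put $z=\langle n,Y-Y_*\rangle$. On $[0,x_0]$ we always have $z\le\Lambda x_0$. If $m(t)=\max_xz-\Lambda x_0$ is positive, then (17) gives $\partial_tz\le-cx_0m(t)$ at every maximizer. Hence

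$$\sup_x|Y(x,t)-Y_*|\le\Lambda\big(x_0+e^{-cx_0t}\big). \tag{18}$$

As $x_0$ is arbitrary, the oscillation of $Y(\cdot,t)$ tends to zero.

**Step 2: Decay of the variation.** By (10), $Y$ is Lipschitz in $x$, locally uniformly in $t$. By (17), so is $\partial_tY$. We may therefore choose $\partial_xY$ absolutely continuous in $t$ for almost every $x$. Put

$$p=|\partial_xY|,\qquad \Gamma(x,t)=\int_0^x\xi\,p(\xi,t)\,d\xi.$$

We have $|k(x,\xi)-k(x',\xi)|\le C(|x-x'|+|Y(x)-Y(x')|)$. Taking difference quotients in (17) therefore gives, almost everywhere,

$$\partial_tp\le-cxp+C(1+p)\int_0^x|Y(\xi)-Y(x)|\,d\xi.$$

The integral is at most $\Gamma(x,t)$, and also at most $x$ times the oscillation of $Y$. By (18), its product with $Cp$ can be absorbed into $-cxp$ after a fixed depth $t_0$. Thus

$$\partial_tp\le-cxp+C\Gamma(x,t)\qquad(t\ge t_0). \tag{19}$$

On $[0,t_0]$, estimate (10) gives $p\le C$.

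Let $N(t)=\int_0^1e^{-\beta x}p\,dx$. By Fubini's theorem, $\int_0^1e^{-\beta x}\Gamma\,dx\le\beta^{-1}\int_0^1e^{-\beta x}xp\,dx$. For a large fixed $\beta$, (19) gives

$$N'(t)\le-c\,\Gamma(1,t)\qquad(t\ge t_0).$$

So $\Gamma(1,\cdot)$ is integrable, and (19) then shows that $p\le C$ at all depths.

Among functions $0\le p\le C$ with a given integral, $\int xp$ is smallest when $p=C$ on an initial interval and vanishes elsewhere. Hence $\Gamma(1,t)\ge c(\int p)^2$, and $N'\le-cN^2$ for $t\ge t_0$. We have proved

$$p\le C,\qquad \int_0^\infty\Gamma(1,t)\,dt\le C,\qquad \int_0^1p\,dx\le\frac C{1+t}. \tag{20}$$

The last bound gives the second assertion of Theorem 4.

**Step 3: Consistency.** Let $z_i=y_i-Y(x_i)$ and $E(t)=\max_i|z_i|$. Along the particle trajectory, define

$$(\mathcal L(t)z)_i=\frac1T\sum_{j<i}k_{ij}(z_j-z_i).$$

Then $\dot z=\mathcal Lz+g$, where

$$\begin{aligned}g_i={}&\sum_{j<i}\int_{I_j}\Big[\big(k_{ij}-k(x_i,\xi)\big)\big(Y(\xi)-Y(x_i)\big)+k_{ij}\big(Y(x_j)-Y(\xi)\big)\Big]\,d\xi\\ &-\int_{I_i}k(x_i,\xi)\big(Y(\xi)-Y(x_i)\big)\,d\xi.\end{aligned}$$

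Since $p\le C$, the formulas for the weights give $|k_{ij}-k(x_i,\xi)|\le C(E+1/T)$ for $\xi\in I_j$. Also, $\int_{I_j}|Y(x_j)-Y(\xi)|\,d\xi\le T^{-1}\int_{I_j}p$. By (20),

$$|g_i(t)|\le C\Big(E(t)+\frac1T\Big)\Gamma(1,t)+\frac CT\min\Big\{x_i,\frac1{1+t}\Big\}. \tag{21}$$

**Step 4: Accumulation of the error.** The propagator $\mathsf P(t,s)$ of $\mathcal L$ is a stochastic matrix, and $\partial_s\mathsf P(t,s)=-\mathsf P(t,s)\mathcal L(s)$. We show that its rows concentrate near the first token, where the last term of (21) is small.

Let $\zeta_i=(i-1)/T$. Then

$$(\mathcal L\zeta)_i=-T^{-2}\sum_{j<i}k_{ij}(i-j)\le-c\zeta_i^2.$$

By Jensen's inequality, $m(s)=(\mathsf P(t,s)\zeta)_i$ satisfies $m'\ge cm^2$. Since $m(t)\le1$, we get $m(s)\le1/(1+c(t-s))$. Therefore

$$\sum_j\mathsf P_{ij}(t,s)\min\Big\{x_j,\frac1{1+s}\Big\}\le\frac1T+C\min\Big\{\frac1{1+t-s},\frac1{1+s}\Big\}\le\frac1T+\frac C{1+t}.$$

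For $t\le T$, the integral of this bound over $s\in[0,t]$ is at most $C$. Duhamel's formula and (21) now give

$$E(t)\le C\Big(E_0+\frac1T\Big)+C\int_0^t\Big(E(s)+\frac1T\Big)\Gamma(1,s)\,ds\qquad(t\le T).$$

By (20) and Grönwall's inequality, $E(t)\le C(E_0+1/T)$ on $[0,T]$.

At depth $T$, this estimate and (20) place every $y_i$ and every $Y(x)$ in a ball of radius $C(E_0+1/T)$ about $Y_*$. The convex hulls shrink, so both systems remain in that ball at all later depths. This proves Theorem 4. ∎
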